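# On a bisection method for oriented nonsmooth complementarity problems without nonsingularity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study how many function evaluations are needed to solve a complementarity problem in $\mathbb R^n$ whose two defining functions are only Lipschitzian. The rows of the row-wise subdifferential of the min reformulation are assumed to lie in known convex cones with nonempty interior. Bounds on the Lipschitz constant and on the distance to a solution are also assumed known. If the determinant does not change sign on the product of the cones, a bisection method reaches residual $\varepsilon$ with $n\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ evaluations for fixed $n$. Semismoothness is not needed, the Jacobians may be singular, and the solutions need not be isolated. For the cones of diagonally dominant rows, the leading term is optimal, even among randomized methods that use all generalized derivatives. If the determinant changes sign, at least a constant times $1/\varepsilon$ evaluations are necessary. Under a local error bound with a known constant, the restarted method converges locally with R-factor at most $2^{-1/n}$ per evaluation. Only evaluations are counted, not arithmetic operations.

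**KEYWORDS:** nonsmooth equations, nonisolated solutions, local error bound, bisection, evaluation complexity

**MSC2010:** 90C33, 65H10, 68Q25

## INTRODUCTION

Let $F=(f_1,\dots,f_n)$ and $Z=(z_1,\dots,z_n)$ be locally Lipschitzian maps of $\mathbb R^n$ into itself. We consider the complementarity problem

$$F(x)\ge 0,\quad Z(x)\ge 0,\quad F(x)^{\mathrm T}Z(x)=0. \tag{1}$$

Its solution set $X$ is the zero set of

$$G=(g_1,\dots,g_n),\qquad g_i=\min\{f_i,z_i\}. \tag{2}$$

Newton's method solves such equations rapidly under semismoothness and nonsingularity [1]. Nonsingularity can be replaced by a local error bound when the map is smooth [2], or when its linearizations are uniformly accurate along the solution set [3, 4]. For general Lipschitzian maps, Newton's method can fail even at a regular solution [5].

Song and Gao [6] set out to treat (1) with both functions nonsmooth, without nonsingularity, and without the B-differential of $G$. Following Gao [7], they used a differential $V(x)=V_1(x)\times\dots\times V_n(x)$ whose rows are chosen independently. Their analysis of the resulting Levenberg-Marquardt method assumes semismoothness. It also uses a first-order estimate for all pairs of points, which fails for $\min\{x,2x\}$, so we do not rely on it.

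We ask what the row-wise differential can guarantee when semismoothness and nonsingularity are both absent. Suppose that $V_i(x)\subseteq K_i$ for known closed convex cones $K_i$. Call the cones *oriented* if the determinant is not identically zero on $K_1\times\dots\times K_n$ and does not change sign there. Singular matrices are allowed. We prove the following.

- For oriented cones, in coordinates where $K_i$ contains the $i$th unit vector, the box-constrained problem on the unit cube can be solved to accuracy $\delta$ from $n\lceil b+\log_2(2b)\rceil$ sign vectors, where $b=\log_2(17n^2/\delta)$ (Theorem 1). This number does not depend on the cones or on any condition number. Only monotonicity along the dual cones is used, and continuity is not required.
- For oriented cones with nonempty interior, given bounds on the Lipschitz constant and on the distance to a solution, problem (1) can be solved to residual $\varepsilon$ with $n\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ evaluations (Theorem 2). A local error bound then gives local linear convergence (Corollary 1).
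- For the cones of diagonally dominant rows, no randomized method improves the leading term (Theorem 3).
- For cones with nonempty interior that are not oriented, at least a constant times $1/\varepsilon$ evaluations are necessary (Theorem 4).

Thus, among cones with nonempty interior, orientation is exactly the condition for logarithmic complexity.

The closest earlier work concerns fixed points of maps that are nonexpansive in the maximum norm. This is the case of diagonally dominant rows. Shellman and Sikorski [8] used about $2\log_2(1/\varepsilon)$ evaluations in the plane. Chen, Li and Yannakakis [9] obtained $O(n\log(1/\varepsilon))$ evaluations, in the later version of their paper, by querying points that balance $n$ pairs of opposite pyramids. Our Lemma 3 extends their balancing idea to other cones and to arbitrary measures. Haslebacher et al. [10] obtained bounds quadratic in $n$ for $\ell_p$-contractions. Polynomial-time methods are now also known for the $\ell_p$ norms; see [11] and its references.

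The arguments in [9, 10] stop when the search region is too small to contain a protected neighbourhood of the solution. The size of that neighbourhood depends on the conditioning. The singular case is reached in [9] by damping, which leads to a grid of mesh about $\varepsilon^2$.

Our main new step is a different measure of progress. We halve a measure carried by the faces of all dimensions of the search region, and we shift each cut slightly so that it creates little new mass. A vertex always survives, and it has mass at least one however badly the problem is conditioned.

## PRELIMINARIES

Throughout, $\|\cdot\|$ is the maximum norm. Distances, diameters and Lipschitz constants refer to it, and $B(x,r)$ is the closed cube with centre $x$ and radius $r$. The unit vectors are $e_1,\dots,e_n$, and $\operatorname{mid}$ is the median of three numbers.

For a locally Lipschitzian function $f$, the set $\partial_Bf(x)$ consists of the limits of gradients at points tending to $x$. The rows of the differential in [6] are

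$$V_i(x)=\begin{cases}\partial_Bf_i(x),& f_i(x)\le z_i(x),\\ \partial_Bz_i(x),& f_i(x)>z_i(x).\end{cases}$$

Let $K_1,\dots,K_n\subseteq\mathbb R^n$ be closed convex cones. We identify $K=K_1\times\dots\times K_n$ with the set of matrices whose $i$th row lies in $K_i$. Since the determinant is multilinear, orientation can be checked on generators of the cones. It is a version of the row $\mathcal W_0$-property [12].

Oriented cones are called *normalized* if $e_i\in K_i$ for all $i$. In that case $\det\ge0$ on $K$. The substitution $x'=A_0x$, with any nonsingular $A_0\in K$, normalizes an oriented family. If the cones have nonempty interior, we take the rows of $A_0$ in the interiors. After the substitution there is then $\rho\in(0,1]$ with

$$e_i+\{a:\|a\|_1\le\rho\}\subseteq K_i,\qquad i=1,\dots,n. \tag{3}$$

The dual cones are
$$P_i=\{u:a\cdot u\ge0\text{ for all }a\in K_i\}.$$
A function $h$ is *nondecreasing along $P_i$* on a set if $h(x+u)\ge h(x)$ whenever $u\in P_i$ and both points belong to the set.

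**Lemma 1**

(i) *If $V_i(x)\subseteq K_i$ on an open convex set $D$, then $g_i$ is nondecreasing along $P_i$ on $D$.*

(ii) *Let the cones be normalized. For each $u\ne0$ there are an index $i$ and a sign $s$ such that $su\in P_i$ and $su_i>0$. If (3) holds, then $su_i\ge\rho\|u\|$.*

*Proof:* (i) At almost every $x$, the functions $f_i,z_i,g_i$ are differentiable. If $f_i(x)\le z_i(x)$, then $f_i-g_i$ has a minimum at $x$, so $\nabla g_i(x)=\nabla f_i(x)$. Otherwise $\nabla g_i(x)=\nabla z_i(x)$. Hence $\nabla g_i\in K_i$ almost everywhere in $D$. Integrate along almost every segment parallel to $u\in P_i$, and use continuity.

(ii) Suppose that no such pair exists. If $u_i\neq0$, choose $a_i\in K_i$ with $u_i(a_i\cdot u)<0$, and put $t_i=-(a_i\cdot u)/u_i>0$. If $u_i=0$, put $a_i=0$ and $t_i=1$. The matrix with rows $a_i+t_ie_i$ annihilates $u$. But its determinant expands into nonnegative terms, one of which is $t_1\cdots t_n>0$. This is a contradiction.

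The last claim follows from $(e_i\pm\rho e_j)\cdot su\ge0$ for all $j$. $\square$

For normalized cones, Lemma 1 says that $G$ is a $P_0$-function [13] for which the index in the definition can be chosen from the difference of the two points alone.

We use the Poincaré-Miranda theorem in the following form. A continuous map on a cube has a zero if, for each $i$, its $i$th component is nonpositive on one of the two facets orthogonal to $e_i$ and nonnegative on the other.

Let $\mathcal H^d$ be the $d$-dimensional Hausdorff measure defined by the sums $\sum_j(\operatorname{diam}E_j)^d$, with no normalizing factor. Thus $\mathcal H^0$ counts points, and a $d$-dimensional face of $[0,1]^n$ has measure at most 1. The next lemma is a case of Eilenberg's inequality [14, 2.10.25].

**Lemma 2** *Let $d\ge1$, let $\mathcal H^d(E)<\infty$, and let $\chi$ be a real function with Lipschitz constant 2. There is a measurable function $\nu$ such that*
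$$\mathcal H^{d-1}(E\cap\{\chi=t\})\le\nu(t)\ \text{ for all }t,\qquad \int\nu(t)\,dt\le2\mathcal H^d(E).$$

*Proof:* For each $k$, cover $E$ by sets $E_{kj}$ of diameter at most $1/k$ with $\sum_j(\operatorname{diam}E_{kj})^d\le\mathcal H^d(E)+1/k$. The set $\chi(E_{kj})$ lies in an interval $J_{kj}$ of length at most $2\operatorname{diam}E_{kj}$. Put
$$\nu=\liminf_k\sum_j(\operatorname{diam}E_{kj})^{d-1}\mathbf 1_{J_{kj}},$$
with $0^0=1$, and apply Fatou's lemma. $\square$

## ALGORITHM AND CONVERGENCE ANALYSIS

In this section the cones are normalized. We first treat a map $H=(h_1,\dots,h_n)$ on the cube $Q=[0,1]^n$. The box-constrained complementarity problem asks for $x\in Q$ such that, for every $i$,

$$\big(x_i=1\ \text{ or }\ h_i(x)\ge0\big)\quad\text{and}\quad\big(x_i=0\ \text{ or }\ h_i(x)\le0\big). \tag{4}$$

We call $x\in Q$ a *$\delta$-solution* if, for every $i$,

- $x_i=1$ or $h_i\ge0$ at some point of $B(x,\delta)$, and
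- $x_i=0$ or $h_i\le0$ at some point of $B(x,\delta)$.

A *sign evaluation* at $x$ returns $s\in\{\pm1\}^n$ with $s_ih_i(x)\ge0$ for all $i$.

Fix $0<\delta\le1$ and put

$$b=\log_2\frac{17n^2}{\delta},\qquad N=N(\delta)=n\lceil b+\log_2(2b)\rceil,\qquad w=\frac{4nN}{\delta}. \tag{5}$$

Define
$$\eta_i(u)=\tfrac12\delta u_i-\operatorname{dist}(u,P_i),\qquad O_i=\{u:\eta_i(u)>0\}.$$
Each $\eta_i$ is superadditive and has Lipschitz constant 2. Every $u\in O_i$ has $u_i>0$. By Lemma 1(ii), the open sets $\pm O_i$ cover $\mathbb R^n\setminus\{0\}$.

The algorithm keeps a Borel set $S\subseteq Q$. For each $i$ it also keeps a finite list $\mathcal C_i$ of continuous functions, called *cuts*, and two functions $\phi_i^-\le\phi_i^+$. We write $\phi^\pm=(\phi_1^\pm,\dots,\phi_n^\pm)$.

A *face* is specified by a set $I\subseteq\{1,\dots,n\}$ and one cut $\chi_i\in\mathcal C_i$ for each $i\in I$. It is the set
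$$E=\{y\in S:\chi_i(y)=0\text{ for all }i\in I\},$$
and we assign to it the number $d(E)=n-|I|$. Summing over all specifications, including $I=\emptyset$, we obtain the measure

$$\mu=\sum_E w^{d(E)}\,\mathcal H^{d(E)}\big|_E. \tag{6}$$

**Algorithm 1**

Step 1: Set $S=Q$, $\phi_i^-(y)=y_i-1$, $\phi_i^+(y)=y_i$ and $\mathcal C_i=\{\phi_i^-,\phi_i^+\}$.

Step 2: Choose $x\in Q$ such that, for every $\sigma\in\{\pm1\}^n$, the set
$$S_\sigma=S\setminus\Big(\{x\}\cup\bigcup_i(x+\sigma_iO_i)\Big)$$
satisfies $\mu(S_\sigma)\le\frac12\mu(S)$.

Step 3: Obtain $s$ by a sign evaluation at $x$. Put $\sigma_i=1$ if $\phi_i^-(x)>0$, put $\sigma_i=-1$ if $\phi_i^+(x)<0$, and put $\sigma_i=s_i$ otherwise. Replace $S$ by $S_\sigma$.

Step 4: For $i=1,\dots,n$ in turn, add to $\mathcal C_i$ the cut
$$\chi_i(y)=s_i\big[t_i+\eta_i(s_i(y-x))\big].$$
Here $t_i\in(0,\delta/2)$ is chosen so that this addition increases $\mu(S)$ by a factor of at most $1+1/(nN)$.

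Step 5: For each $i$, form $\operatorname{mid}(\phi_i^-,\chi_i,\phi_i^+)$. It replaces $\phi_i^-$ if $s_i=1$, and it replaces $\phi_i^+$ if $s_i=-1$.

Step 6: If $\phi^-(x)=\phi^+(x)=0$, stop and return $x$. Otherwise go to Step 2.

**Remark 1** A cut with $s_i=1$ is positive on a slightly enlarged copy of $x+P_i$. Enlarged cones from different iterations may carry conflicting signs. The median in Step 5 settles each conflict in favour of the earlier information. It acts on each row separately, which is where the product structure of $V$ is used.

**Remark 2** All choices depend only on the cones, on $\delta$, and on the earlier signs. We prove that they exist, but we do not give an efficient way to compute them.

**Lemma 3** *For every finite Borel measure $\mu$ carried by $S\subseteq Q$, a point as in Step 2 exists.*

*Proof:* Write $t_+=\max\{t,0\}$ and put
$$v_i(u)=\eta_i(u)_+-\eta_i(-u)_+.$$
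At most one of the two terms is nonzero. The map $v$ is continuous, and $v(u)\ne0$ for $u\ne0$. Moreover, $\sigma_iv_i(u)>0$ implies $u\in\sigma_iO_i$, and hence $\sigma_iu_i>0$.

For $k\ge1$, consider the continuous map
$$x\mapsto\int\frac{v(y-x)}{\|v(y-x)\|_1+1/k}\,d\mu(y).$$
Its $i$th component is nonnegative when $x_i=0$ and nonpositive when $x_i=1$. It therefore has a zero $x^k\in Q$. Pass to a subsequence with $x^k\to x$.

Let $\theta(u)=v(u)/\|v(u)\|_1$ for $u\neq0$. Dominated convergence on $Q\setminus\{x\}$ gives
$$\Big\|\int_{y\ne x}\theta(y-x)\,d\mu(y)\Big\|_1\le\mu(\{x\}).$$
The function $1-\sigma\cdot\theta(y-x)$ is nonnegative, and it equals 2 on $S_\sigma$. Hence
$$2\mu(S_\sigma)\le\int_{y\ne x}\big(1-\sigma\cdot\theta(y-x)\big)\,d\mu(y)\le\mu(S\setminus\{x\})+\mu(\{x\})=\mu(S).\qquad\square$$

**Lemma 4** *Algorithm 1 is well defined. After $k$ iterations,*
$$\mu(S)\le(w+2)^n\,2^{-k}\Big(1+\frac1{nN}\Big)^{nk}.$$

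*Proof:* Initially the faces are those of $Q$, so
$$\mu(S)\le\sum_d\binom nd2^{n-d}w^d=(w+2)^n.$$
While $\mu$ is finite, Lemma 3 applies, and Step 3 reduces its mass by at least half.

Consider the addition of $\chi_i$ in Step 4. The new faces are the sets
$$E\cap\{y:-\eta_i(s_i(y-x))=t_i\},$$
where $E$ runs over the existing faces with $i\notin I$. Each new face is assigned the number $d(E)-1$. By Lemma 2, their total mass is bounded by a measurable function of $t_i$ whose integral is at most $2\mu(S)/w$. So for some $t_i\in(0,\delta/2)$, their mass is at most
$$\frac{4\mu(S)}{w\delta}=\frac{\mu(S)}{nN}.\qquad\square$$

**Lemma 5** *At the end of every iteration in which Algorithm 1 does not stop, $\mu(S)\ge1$.*

*Proof:* Step 5 can only increase $\phi_i^-$ and decrease $\phi_i^+$, and it preserves their order. Thus

$$y_i-1\le\phi_i^-(y)\le\phi_i^+(y)\le y_i. \tag{7}$$

Every cut in $\mathcal C_i$ is strictly increasing along $O_i$. For the two initial cuts this holds because $u_i>0$ on $O_i$. For the others, superadditivity gives $\chi_i(y+u)-\chi_i(y)\ge\eta_i(u)$.

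The functions $\phi_i^\pm$ are built from these cuts by finitely many maxima and minima. They are therefore continuous and strictly increasing along $O_i$. At each point, each of them equals one of the cuts in $\mathcal C_i$.

We claim that, until the algorithm stops,
$$T:=\{y:\phi^-(y)\le0\le\phi^+(y)\}\subseteq S.$$
Initially $T=S=Q$, and $T$ can only shrink. It is enough to show that the points removed in Step 3 lie outside the updated set $T$.

After Step 5 we have

$$\sigma_i=1\ \Rightarrow\ \phi_i^-(x)\ge0,\qquad\sigma_i=-1\ \Rightarrow\ \phi_i^+(x)\le0. \tag{8}$$

This is clear in the first two cases of Step 3. In the third case, suppose that $s_i=1$. Since $\chi_i(x)=t_i>0$, the new value of $\phi_i^-(x)$ is $\min\{t_i,\phi_i^+(x)\}\ge0$. The case $s_i=-1$ is symmetric. By (8) and strict monotonicity, the updated $T$ misses every set $x+\sigma_iO_i$.

Suppose next that $x$ belongs to the updated $T$. Then it belonged to the previous one, so the third case of Step 3 occurred for every $i$. If $s_i=1$, then $\min\{t_i,\phi_i^+(x)\}\le0\le\phi_i^+(x)$, which forces $\phi_i^-(x)=\phi_i^+(x)=0$. The case $s_i=-1$ is again symmetric. So the algorithm stops in Step 6. This proves the claim.

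By (7) and the Poincaré-Miranda theorem, $\phi^-$ has a zero $y\in Q$. Then $y\in T\subseteq S$. For each $i$, some cut in $\mathcal C_i$ vanishes at $y$. Hence $y$ lies in a face with $d(E)=0$, and (6) gives $\mu(\{y\})\ge1$. $\square$

**Theorem 1** *Let the cones be normalized and let $0<\delta\le1$. Suppose that each $h_i$ is nondecreasing along $P_i$ on $[-\delta,1+\delta]^n$. Then Algorithm 1 returns a $\delta$-solution of (4) after at most $N(\delta)$ sign evaluations, all made in $Q$.*

*Proof:* Suppose that the algorithm has not stopped after $N$ iterations. Lemmas 4 and 5 give

$$2^N\le e\,(w+2)^n\le e\,(6nN/\delta)^n. \tag{9}$$

Put $M=N/n$. Since $b>4$, we have $M\le b+\log_2(2b)+1\le2b$. Therefore
$$2^M\ge2b\,2^b\ge\frac{17n^2M}{\delta}=\frac{17}6\cdot\frac{6nN}{\delta}.$$
As $17/6>e$, this contradicts (9).

Let $x$ be the returned point. By induction, $\phi_i^-$ is at most the maximum of $y_i-1$ and the cuts that were added to $\mathcal C_i$ with $s_i=1$. Since $\phi_i^-(x)=0$, either $x_i=1$ or one of these cuts is nonnegative at $x$.

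In the latter case, let $x'$ be the point at which that cut was created. Then $h_i(x')\ge0$ and
$$\operatorname{dist}(x-x',P_i)\le\tfrac12\delta+\tfrac12\delta(x_i-x_i')\le\delta.$$
So $B(x,\delta)$ contains a point of $x'+P_i$, and $h_i\ge0$ at that point. The other condition follows in the same way from $\phi_i^+(x)=0$. $\square$

**Remark 3** The bound on the number of iterations does not use the correctness of the signs. If the signs are only known to satisfy $s_ih_i(x)\ge-\zeta$, the conclusion holds with $h_i\ge-\zeta$ and $h_i\le\zeta$ in the definition of a $\delta$-solution. Evaluation errors are therefore not amplified.

We now return to problem (1) and introduce three assumptions.

(A₁) Problem (1) has a solution $x^*$.

(A₂) On an open convex set $D\ni x^*$, the map $G$ has a known Lipschitz constant $L$, and $V_i(x)\subseteq K_i$ for known normalized cones $K_i$.

(A₃) There is a known $c\in(0,L]$ such that $\|G(x)\|\ge c\operatorname{dist}(x,X)$ on $D$.

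**Theorem 2** *Let A₁ and A₂ hold, and let $x_0$ and $R>0$ be given with $\|x_0-x^*\|\le R$.*

(i) *Suppose that (3) holds, that $B(x_0,5R/\rho)\subseteq D$, and that $0<\varepsilon\le LR$. Then $N(\varepsilon\rho^2/(64LR))$ evaluations of $G$ yield a point $x\in B(x_0,3R/\rho)$ with $\|G(x)\|\le\varepsilon$.*

(ii) *Without assuming (3), suppose that $B(x_0,R)\subseteq D$ and that no solution lies on the boundary of this cube. Then, for all sufficiently small $\varepsilon$, $N(\varepsilon/(2LR))$ evaluations yield a point $x\in B(x_0,R)$ with $\|G(x)\|\le\varepsilon$.*

*If A₃ also holds, then $\operatorname{dist}(x,X)\le\varepsilon/c$ in both cases.*

*Proof:* (i) We use Tikhonov regularization, as is usual for $P_0$ problems [15]. Put
$$R'=4R/\rho,\qquad\tau=\varepsilon/R'\le L,\qquad H(y)=G(y)+\tau(y-x_0).$$
By Lemma 1(i), and since $u_i\ge0$ on $P_i$, each $h_i$ is nondecreasing along $P_i$ on $D$.

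Map $B(x_0,R')$ onto $Q$ by a homothety, and apply Theorem 1 with $\delta=\varepsilon\rho^2/(64LR)$. In the original variables the tolerance is $\varepsilon\rho/(8L)\le R/8$. Over this distance, $H$ changes by at most $\varepsilon\rho/4=\tau R$. So the output $x$ satisfies

- $h_i(x)\le\tau R$, unless $x$ is on the lower $i$th facet, and
- $h_i(x)\ge-\tau R$, unless $x$ is on the upper $i$th facet.

Let $u=x-x^*$. If $u\ne0$, take $i$ and $s$ from Lemma 1(ii). By symmetry, assume that $s=1$. Then $x_i>x_i^*$, so $x$ is not on the lower $i$th facet. Also $g_i(x)\ge g_i(x^*)=0$. Hence
$$\tau R\ge h_i(x)\ge\tau\rho\|u\|-\tau R.$$
Thus $\|u\|\le2R/\rho$, and $\|x-x_0\|\le3R/\rho<R'$. So $x$ lies on no facet, and
$$\|G(x)\|\le\tau R+3\tau R/\rho\le\varepsilon.$$

(ii) Let $\Omega$ be the interior of $B(x_0,R)$. By Lemma 1, for $0<t\le1$ the only zero of $(1-t)G(y)+t(y-x^*)$ in $D$ is $x^*$. Since $G$ has no zero on $\partial\Omega$, the Brouwer degree of $G$ on $\Omega$ is 1.

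Suppose that $\bar x\in\partial\Omega$ solves the box-constrained problem for $G$ on this cube. For small $\tau>0$, the map $G(y)+\tau(y-\bar x)$ has a zero $y\in\Omega$. Apply Lemma 1(ii) to $u=y-\bar x\ne0$, and assume by symmetry that $s=1$. Then $\bar x$ is not on the upper $i$th facet. Hence $g_i(y)\ge g_i(\bar x)\ge0$, which contradicts $g_i(y)+\tau u_i=0$.

So no such $\bar x$ exists. By continuity and compactness, every $\delta$-solution lies in $\Omega$ once $\delta$ is small. Apply Theorem 1 to $G$ on the rescaled cube with $\delta=\varepsilon/(2LR)$. Each $g_i$ then takes a nonnegative and a nonpositive value within distance $\varepsilon/L$ of the output $x$. Therefore $\|G(x)\|\le\varepsilon$. $\square$

**Corollary 1** *Let A₁, A₂, A₃ and (3) hold, and let $x_0\notin X$ be sufficiently close to $x^*$. Put $\varepsilon_\ell=2^{-\ell(\ell+1)/2}\|G(x_0)\|$. Obtain $x_\ell$ from Theorem 2(i), with centre $x_{\ell-1}$, radius $R=\varepsilon_{\ell-1}/c$ and tolerance $\varepsilon_\ell$. Then $x_\ell$ converges to some $\bar x\in X$. The last iterate available after $k$ evaluations is within*
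$$2^{-k/n+O(\sqrt k\log k)}$$
*of $\bar x$.*

*Proof:* By induction and A₃, there is a solution within $\varepsilon_{\ell-1}/c$ of $x_{\ell-1}$. It serves as $x^*$ in Theorem 2(i), which gives $\|G(x_\ell)\|\le\varepsilon_\ell$ and
$$\|x_\ell-x_{\ell-1}\|\le3\varepsilon_{\ell-1}/(c\rho).$$
All the cubes required by that theorem lie in $B(x_0,11\varepsilon_0/(c\rho))$. This cube is contained in $D$ when $x_0$ is close to $x^*$, so the induction continues.

The iterates converge to some $\bar x\in X$, with $\|x_\ell-\bar x\|\le6\varepsilon_\ell/(c\rho)$. By (5), the $\ell$th run uses at most $n\ell+O(\log(\ell+1))$ evaluations. The first $\ell$ runs therefore use at most $n\ell(\ell+1)/2+O(\ell\log(\ell+1))$ evaluations, and the estimate follows. $\square$

## LOWER BOUNDS

Let $\mathcal P(K)$ be the class of problems (1) such that

- $F$ and $Z$ have Lipschitz constant 1,
- $V_i(x)\subseteq K_i$ for all $x$ and $i$, and
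- there is a solution in $B(0,1)$.

For oriented cones with nonempty interior, normalization and Theorem 2(i) solve every problem in $\mathcal P(K)$ to residual $\varepsilon$ with

$$n\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon)) \tag{10}$$

evaluations. The implied constant depends on $n$ and $K$.

In this section, an evaluation at $x$ reveals the germs of $F$ and $Z$ at $x$. In particular, it reveals $V(x)$ and the whole B-differential of $G$ at $x$. Methods may be adaptive and randomized. By averaging, it is enough to bound the success probability of a deterministic method on a random problem.

Consider first the cones of diagonally dominant rows and their duals,

$$K_i=\Big\{a:a_i\ge\sum_{j\ne i}|a_j|\Big\},\qquad P_i=\{u:u_i=\|u\|\}. \tag{11}$$

These cones are normalized, and (3) holds with $\rho=1$.

**Theorem 3** *Let $K$ be given by (11). Let $m$ be a positive integer with*
$$nm2^m(20nm^2)^n\le1/\varepsilon.$$
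*For every method that uses fewer than $nm$ evaluations, there is a piecewise affine problem in $\mathcal P(K)$, with $Z(x)=x$, on which the method returns a point with $\|G(x)\|\le\varepsilon$ with probability at most $10n/m$.*

For fixed $n$, one can take $m=\log_2(1/\varepsilon)-O(\log\log(1/\varepsilon))$. So (10) is the exact complexity of this class, up to the constant in the second term.

*Proof:* We construct the problem on a large scale and rescale it at the end.

*The random solution.* Put
$$q=m^2,\qquad M=m2^m,\qquad r_t=M(20nq)^{n-t},\qquad b_t=2nq\,r_t.$$
For $t=1,\dots,n$, choose $\alpha_t\in\{1,\dots,q\}$ and $\beta_t\in\{1,\dots,M\}$ independently and uniformly. Define
$$x_i^*=\sum_{t\ge i}(r_t\alpha_t+\beta_t),\qquad p_i=\sum_{t<i}r_t\alpha_t.$$
Then

$$0<x_i^*\le b_i,\qquad|x_1^*-p_i|\le b_i. \tag{12}$$

*The map.* Write $u=y-x^*$ and $u_{n+1}=0$, and let $[t]=\operatorname{mid}(-1,t,1)$. Let $\psi$ be the odd function that equals 0 on $[0,1]$, equals $t-1$ on $[1,2]$, and equals 1 on $[2,\infty)$. Define
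$$\omega_{i,n+2}=0,\qquad\omega_{i,t}=\big[2\psi(u_i-u_t)+\omega_{i,t+1}\big]\quad(t=n+1,\dots,1).$$
For $i\ge2$, put $B_i(y)=(2b_i+2-|y_1-p_i|)_+$. Finally, set
$$f_1=\frac{\omega_{1,1}}{4n},\qquad f_i=\frac1{4n}\operatorname{mid}\big([y_i-B_i],\ \omega_{i,1},\ [y_i+B_i]\big)\quad(i\ge2).$$

The functions $u_i-u_t$ and $y_i\pm B_i$ are nondecreasing along $P_i$ and have Lipschitz constant 2. Hence $f_i$ is nondecreasing along $P_i$ and has Lipschitz constant 1. Since $K_i$ is the dual cone of $P_i$, we get $\partial_Bf_i\subseteq K_i$. By (12), $F(x^*)=0$. So $x^*$ solves (1) with $Z(y)=y$.

Suppose that $u_i=\|u\|\ge2$. Then $\omega_{i,n+1}=1$ and every $\psi(u_i-u_t)$ is nonnegative, so $\omega_{i,1}=1$. For $i\ge2$, (12) gives
$$B_i\ge b_i+2-|u_1|,$$
so $[y_i+B_i]=1$. Thus $f_i(y)=1/(4n)$. In the same way, $u_i=-\|u\|\le-2$ gives $\omega_{i,1}=-1$ and $[y_i-B_i]=-1$, so $f_i(y)=-1/(4n)$. Since $y_i>2$ in the first case, we conclude that

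$$\|y-x^*\|\ge2\quad\Longrightarrow\quad\|G(y)\|\ge\frac1{4n}. \tag{13}$$

*Points that reveal one bit.* For $1\le j\le n$, let
$$\mathcal D_j=(\alpha_1,\dots,\alpha_j,\beta_1,\dots,\beta_{j-1}).$$
These data determine $p_i$ for $i\le j+1$. As functions of $y$, they also determine $u_i-u_t$ for $i,t\le j$, and $u_1-u_{j+1}+\beta_j$.

Call $y$ *$j$-quiet* if

$$|u_1-u_{j+1}|>4,\qquad|y_1-p_i|>2b_i+2\quad\text{for all }j+2\le i\le n. \tag{14}$$

This is an open condition, and it implies $\|u\|>2$. Let $\sigma$ be the sign of $u_1-u_{j+1}$, taken as 1 at zero. Near a $j$-quiet point, the following statements hold.

- For $i\ge j+2$, we have $B_i=0$, so $f_i=[y_i]/(4n)$.
- For $i=j+1\le n$, we have $\omega_{i,1}=-\sigma$.
- For $i\le j$, replacing $\omega_{i,j+1}$ by $\sigma$ does not change $\omega_{i,1}$. Indeed, if $|u_i-u_1|\ge2$, then $\omega_{i,1}=\psi(u_i-u_1)$ in either case. Otherwise $\sigma(u_i-u_{j+1})>2$, so $\omega_{i,j+1}=\sigma$.

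Making these substitutions in the definition of $F$ gives a map $F^{j,\sigma}$ that depends only on $\mathcal D_j$ and $\sigma$. It agrees with $F$ near every $j$-quiet point with sign $\sigma$.

*The simulated run.* Count the output as one more query, and pad the run to exactly $nm$ queries. Divide these into $n$ consecutive stages of $m$ queries each. In stage $j$, answer every query with the germ of $F^{j,\sigma}$, where $\sigma$ is the sign of $u_1-u_{j+1}$ at that query.

Given $\mathcal D_j$, all earlier stages are determined. The possible queries of stage $j$ then form a binary tree with fewer than $2^m$ nodes. At each node, the first condition of (14) fails for at most nine values of $\beta_j$. So it fails somewhere in stage $j$ with probability at most $9\cdot2^m/M=9/m$.

The actual queries of stage $j$ depend only on $\mathcal D_j$ and $\beta_j$. They are therefore independent of $\alpha_{j+1}$. If the second condition of (14) fails at a query $y$, then
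$$|y_1-p_{j+1}-r_{j+1}\alpha_{j+1}|\le3b_{j+2}+2<5b_{j+2}=\tfrac12r_{j+1}.$$
At most one value of $\alpha_{j+1}$ satisfies this. So the second condition fails somewhere in stage $j$ with probability at most $m/q=1/m$.

Thus, with probability at least $1-10n/m$, every query of stage $j$ is $j$-quiet, for all $j$. In that event the simulated run is the true run. By (13), the output has residual at least $1/(4n)$.

*Rescaling.* Replace $F$ by $F(b_1y)/b_1$. The solution moves into $[0,1]^n$, and the problem belongs to $\mathcal P(K)$. The lower bound on the residual becomes $1/(4nb_1)$. This exceeds $\varepsilon$, because
$$4nb_1=\tfrac25\,nm2^m(20nm^2)^n.\qquad\square$$

The next result shows that orientation cannot be dropped. Its proof hides a small region, a standard device for Lipschitzian equations [16].

**Theorem 4** *Let the cones $K_i$ have nonempty interior, and suppose that they are not oriented. Then the interior of $K$ contains a singular matrix. Let $k\ge1$ be the dimension of its kernel. There is $C>0$ such that, for all small $\varepsilon$, every method that reaches residual $\varepsilon$ with probability at least $1/2$ on each problem in $\mathcal P(K)$ needs at least $C\varepsilon^{-k}$ evaluations in the worst case.*

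*Proof:* Since $K$ has nonempty interior, the determinant is not identically zero on it, and so takes both signs. The interior of $K$ is connected and dense in $K$. It therefore contains a singular matrix $A$, with rows $a_i$.

Scale $A$ so that its operator norm is at most $1/2$. Choose $0<\gamma\le1/2$ with $a_i+\{a:\|a\|_1\le\gamma\}\subseteq K_i$ for all $i$. Choose a vector $v$ with $\|v\|=\operatorname{dist}(v,\operatorname{range}A)=1$.

For $p\in\ker A\cap B(0,1)$, define
$$F_p(y)=Ay+\min\{2\varepsilon,\gamma\|y-p\|\}\,v,\qquad Z_p=F_p+(1,\dots,1).$$
This problem belongs to $\mathcal P(K)$ and has the solution $p$. Here $G=F_p$, and
$$\|G(y)\|\ge\min\{2\varepsilon,\gamma\|y-p\|\}.$$
Outside $B(p,2\varepsilon/\gamma)$, the residual exceeds $\varepsilon$, and $F_p$ agrees with $Ay+2\varepsilon v$.

We can choose $J\ge C'\varepsilon^{-k}$ points $p$ for which these cubes are disjoint, with $C'>0$ independent of $\varepsilon$. Pick one of them uniformly. Run a deterministic method for $\ell$ evaluations on the data obtained from $Ay+2\varepsilon v$. Its queries and its output meet at most $\ell+1$ of the cubes, and it fails for every other $p$. Its success probability is therefore at most $(\ell+1)/J$. $\square$

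## EXAMPLES

The following examples are worked analytically.

**Example 1** This example, in the spirit of [5], shows that the Levenberg-Marquardt iteration does not cover our assumptions. Let $g$ be the odd function with $g(2t)=2g(t)$ and
$$g(t)=\begin{cases}t+9,&1\le t\le15/8,\\ 73t-126,&15/8\le t\le2.\end{cases}$$
Take $n=1$, $F=g$ and $Z=g+1$. All slopes are 1 or 73, so A₁–A₃ and (3) hold with $K_1=[0,\infty)$.

The iteration of [6] is
$$x_+=x-\frac{\xi g(x)}{\xi^2+\lambda},\qquad\xi\in V(x),$$
where $\lambda$ is at most a fixed multiple of $g(x)^2$. Near 0, its step is the Newton step multiplied by a number in $[0.99,1]$.

Rescale $x$ into $[1,2]$ by a sign and a power of 2. A step with $\xi=1$ gives $x_+<-8$. A step with $\xi=73$ gives $1.72<x_+<1.73$, where the slope is 1. So any two consecutive steps multiply $|x|$ by at least 3. The iteration leaves a fixed neighbourhood of the solution from every nonzero starting point in it.

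**Example 2** With the same $g$, let
$$F(x)=\big(g(x_1-x_2),\,g(x_2-x_1)\big),\qquad Z(x)=\big(g(x_1),\,g(x_2)\big).$$
Neither map is directionally differentiable at the origin. The solution set is the ray $\{(t,t):t\ge0\}$. At each nonzero solution, every matrix in $V(x)$ is singular.

Assumption A₂ holds with the cones (11) and $L=146$. Since $|g(t)|\ge|t|$, a residual $r$ implies $|x_1-x_2|\le r$ and $x_1,x_2\ge-r$. Hence A₃ holds with $c=1$. Corollary 1 gives convergence with R-factor at most $2^{-1/2}$ per evaluation.

**Example 3** Let $T:Q\to Q$ be nonexpansive in the maximum norm, and let $\pi$ be the coordinatewise projection onto $Q$. The components of $H(y)=y-T(\pi y)$ are nondecreasing along the cones $P_i$ of (11), and $H$ has Lipschitz constant 2. Also $h_i(x)\ge0$ when $x_i=1$, and $h_i(x)\le0$ when $x_i=0$. By Theorem 1, $N(\varepsilon/2)$ sign evaluations give a point with $\|x-T(x)\|\le\varepsilon$.

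Conversely, let $F$ be a rescaled map from the proof of Theorem 3. Each gradient $a$ of $f_i$ lies in $K_i$ and has $\|a\|_1\le1$, so $\|e_i-a\|_1\le1$. Hence $T(y)=\pi(y-F(y))$ is nonexpansive. The coordinate used to prove (13) is moved towards the solution, so the projection does not affect it. The lower bound therefore applies to $T$ as well.

For fixed $n$, the deterministic and randomized evaluation complexities of this fixed point problem are both $n\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$.

## CONCLUSIONS

For Lipschitzian complementarity problems whose row-wise differential lies in known convex cones with nonempty interior, the sign of the determinant decides whether the evaluation complexity is logarithmic. With a consistent sign, asymptotically $n$ evaluations per binary digit of the residual suffice, even at singular and nonisolated solutions. For diagonally dominant rows this number is optimal. With a change of sign, the cost is at least of order $1/\varepsilon$.

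The method requires knowledge of the cones, and we have not bounded its arithmetic cost. We have also not shown that the leading term is optimal for every oriented family, or for a fixed error bound constant.
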